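# Density Deconvolution under a Measurement Budget Reduces to a Problem about One Individual

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density in a Sobolev ball of order $\alpha>d/2$ on $[0,1]^d$ is to be estimated from $N$ noisy readings, which may be allocated sequentially among independent individuals. For every known measurement mechanism, the minimax mean integrated squared error over all designs and estimators is shown to equal the value of a linear estimation problem for one individual, up to constants that depend on neither the mechanism nor $N$. This problem is then solved in two cases. For independent additive errors with an arbitrary known common law, the risk has order $\inf_h\{h^{2\alpha}+T(h)/(Nh^d)\}$, where $T(h)$ is the sample size needed to estimate a location parameter to within $h$. The error law needs no density, no moments and no condition on its characteristic function. For $d=1$ and normal errors whose unobserved variance varies between individuals, independently of their true values and with an arbitrary known law, the rate is again explicit. In that case sequential designs can beat every fixed design by a power of $N$.

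**Key words and phrases:** Deconvolution, linear estimation, location parameter, measurement error, minimax rate, replicates, sequential design.

## 1. Introduction

Many quantities can be recorded only with error. In the additive model one observes $Y=X+\varepsilon$ and wants the density $f$ of $X$. With one reading per individual, the classical rates depend on the decay of the characteristic function of $\varepsilon$. They are logarithmic for normal errors (Carroll and Hall 1988; Fan 1991).

Guan (2021) fitted Bernstein polynomials by maximum likelihood to a smooth positive density on a known interval, aiming at nearly parametric rates for a wide class of errors. In his analysis of the Framingham data, each individual is measured repeatedly and has an error variance of his own. That work raises two questions. Can a likelihood method improve on the rate of the best linear estimator? How fast can deconvolution be when replicates are available? For normal errors and single readings no polynomial rate holds uniformly (Remark 1), so the allocation of readings has to be part of the problem.

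Delaigle, Hall and Meister (2008) and Meister and Neumann (2010) study deconvolution with given numbers of replicates. Lee and Kennedy (2026) do the same for binomial mixtures. Designs have been optimized in particular settings. Wang et al. (2022) treat scalar functionals under normal errors. The preprint *Replication Counts* (arXiv:2612.50815) treats Wasserstein loss under unknown errors of bounded variance.

The closest precedent for our method is Lee and Valiant (2021). For estimating one proportion in a population of coins, they show that a linear rule applied one coin at a time is optimal up to a constant. We borrow their device of simulating all individuals but one. We also borrow the use of a least favorable covariance from the theory of linear estimation over ellipsoids in Gaussian models (Pinsker 1980; Pathak, Wainwright and Xiao 2024).

Theorem 1 shows that, for the whole density and for any known mechanism, neither nonlinear estimation nor coordination between individuals improves the order of the minimax risk over a Sobolev ball. Theorem 2 gives the rate for every known law of independent additive errors. Its lower bound converts a density estimator into an estimator of a single location, and it can exceed the bound based on testing two locations. Theorem 3 solves the error model used for the Framingham data. To our knowledge these results are new. They do not rely on the theorems of Guan (2021).

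Section 2 describes the model and the estimators. Sections 3 and 4 state the results, and the proofs are in the Appendix.

## 2. Model and Estimators

### 2.1 Designs and risk

There is an unlimited supply of independent individuals. Each has a true value $X$ with density $f$ on $\mathcal X=[0,1]^d$ and a sequence of potential readings $Y_1,Y_2,\dots$ in a standard Borel space. The *mechanism* is the conditional law of this sequence given $X=x$. It is known and otherwise arbitrary.

Thus readings may be dependent, rounded, censored or heteroscedastic. A cap on replicates is represented by blank readings after the cap, and a recruiting cost by blank initial readings.

A *design* with budget $N$ takes at most $N$ readings. At each step it chooses an individual, using all past data and independent randomization, and takes that individual's next reading. A design is *fixed* if its choices do not depend on the data.

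Write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the maximum norm on $\mathbb R^d$. Let $\|\cdot\|_\alpha$ be the Hilbert–Sobolev norm of order $\alpha>d/2$ on $\mathcal X$. For $L>0$ put
$$
\mathcal B=\Big\{u:\int u=0,\ \|u\|_\alpha\le L\Big\},\qquad \mathcal F=\{f\ge0: f-1\in\mathcal B\}.
$$
The minimax risk is
$$
R_N=\inf_{\text{designs}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}E_f\|\hat f-f\|^2 .
$$
Let $R_N^{\rm fix}$ be the same quantity for fixed designs. Our lower bounds use only densities with values in $[1/2,3/2]$, so all results also hold under the restriction $f\ge1/2$.

### 2.2 Probes

A *probe* $(\tau,Z)$ examines one individual. It takes readings up to a stopping time $\tau\ge1$ and returns a function $Z\in L^2(\mathcal X)$ computed from them. Randomization is allowed.

Let $E_0$ denote expectation when $X$ is uniform. We require $E_0\tau$ and $E_0\|Z\|^2$ to be finite, and set $Au=E_0[Z\,u(X)]$. Applying the probe to $n$ individuals gives the linear estimator
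$$
1-E_0Z+n^{-1}\sum_{i=1}^n Z_i ,
$$
whose bias at $f=1+u$ is $Au-u$. This leads to the quantity
$$
\rho_N=\inf_{\text{probes}}\Big\{\sup_{u\in\mathcal B}\|Au-u\|^2+\frac{E_0\tau\cdot E_0\|Z\|^2}{N}\Big\}. \tag{1}
$$

### 2.3 A piecewise polynomial probe

Divide $\mathcal X$ into $m^d$ equal cubes. Let $\mathcal V_m$ consist of the functions that vanish outside $\mathcal X$ and are polynomials of degree at most $\lceil\alpha\rceil$ on each cube. Let $\Pi$ be the orthogonal projection onto $\mathcal V_m$. Define $k_z\in\mathcal V_m$ by $\langle k_z,q\rangle=q(z)$ for all $q\in\mathcal V_m$.

A *locating rule* reads an individual until a stopping time $\tau\ge1$. It then either discards the individual, or accepts it and reports a value $\hat X$. We require that the joint law of $\tau$, the decision and $\hat X-X$ does not depend on $X$.

Let $p$ be the probability of acceptance, and let $\nu$ be the law of $\hat X-X$ given acceptance. The associated Galerkin probe is
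$$
Z=p^{-1}1\{\text{accept}\}\,\mathcal K^{-1}k_{\hat X},\qquad \mathcal Kq=\Pi(\nu*q),\quad q\in\mathcal V_m . \tag{2}
$$
Lemma 2 gives a condition under which $\mathcal K$ is invertible.

## 3. Main Results

**Theorem 1.** *Let $\alpha>d/2$. There are constants $c,C>0$, depending only on $\alpha,d,L$, such that for every known mechanism and every $N\ge1$,*
$$
c\rho_N\le R_N\le C\rho_N .
$$

With single readings, Theorem 1 says that no method, including maximum likelihood, improves the order of the maximal risk of the best linear estimator. That estimator may use the known support, and need not be a Fourier kernel estimator.

For a positive nonincreasing function $T$ define
$$
r_N(T)=\min\Big[1,\ \inf_{m\in\mathbb N}\Big\{m^{-2\alpha}+\frac{m^d\,T(1/m)}{N}\Big\}\Big].
$$

Now let $Y_j=X+\varepsilon_j$, where the errors are independent of $X$ and of each other, with a known common law $G$ on $\mathbb R^d$. Let $T_G(h)$ be the least $J$ for which some possibly randomized estimator based on $\theta+\varepsilon_1,\dots,\theta+\varepsilon_J$ satisfies
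$$
P(|\hat\theta-\theta|\le h)\ge3/4\qquad\text{for all }\theta\in\mathbb R^d .
$$
Choose $s_G\ge1$ with $G([-s_G,s_G]^d)\ge3/4$. Every law has such a number.

**Theorem 2.** *Let $\alpha>d/2$. For independent additive errors with any known law $G$, and all $N\ge1$,*
$$
R_N\asymp R_N^{\rm fix}\asymp r_N(T_G).
$$
*The constants depend only on $\alpha,d,L,s_G$. A design with the same number of readings for each individual attains this order.*

The budget needed for risk $h^{2\alpha}$ is therefore, up to constants, the error-free sample size $h^{-2\alpha-d}$ multiplied by the cost of locating one individual to within $h$. Spreading the budget over more individuals, each poorly measured, cannot reduce this order.

**Corollary 1.** *In the setting of Theorem 2, every $G$ satisfies*
$$
R_N=O\big(N^{-1+(d+2)/(2\alpha+d+2)}\big).
$$
*For $d=1$ this order is exact for normal and Laplace errors. For uniform errors the exact order is $N^{-2\alpha/(2\alpha+2)}$.*

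Thus, when the number of replicates may grow, every error law allows a nearly parametric rate for very smooth densities.

One might hope to replace $T_G$ by the cost of distinguishing two given locations,
$$
T^\circ_G(h)=1\Big/\inf_{|\delta|>2h}d_H^2\{G,G(\cdot-\delta)\},\qquad d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2 .
$$
This fails even for the nonvanishing unimodal errors considered by Guan (2021). Compton and Valiant (2025) study related gaps for location estimation itself.

**Proposition 1.** *For $d=1$ there is a bounded, positive, symmetric, unimodal error density for which $\limsup_N R_N/r_N(T^\circ_G)=\infty$.*

**Remark 1.** A standard argument shows why replicates matter for normal errors. Let $d=1$, and let $u$ be the Legendre polynomial of degree $k$ on $[0,1]$, scaled to a small fixed Sobolev norm. Markov's inequality for polynomials gives $\|u\|\ge ck^{-C}$. The moments of $u$ below order $k$ vanish, so a Hermite expansion bounds the $\chi^2$-divergence between single readings under $1+u$ and $1$ by $C^k/k!$. With $k=\lceil\log N\rceil$, the minimax risk from $N$ single readings is at least a negative power of $\log N$.

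## 4. The Framingham Error Model

Let $d=1$, and let individual $i$ have readings
$$
Y_{ij}=X_i+\sigma_i\eta_{ij}. \tag{3}
$$
Here the $\eta_{ij}$ are standard normal, $\sigma_i$ is unobserved with a known distribution function $H$ on $(0,\infty)$, and all these variables are independent. The Framingham analysis in Guan (2021) corresponds to a two-point $H$. Put
$$
S(h)=\inf_{s>0}\Big\{\frac1{H(s)}+\frac{s^2}{h^2}\Big\},\qquad S^{\rm fix}(h)=\frac1{E\min(1,h^2/\sigma^2)} .
$$
The two terms in $S$ are the cost of finding an individual with $\sigma\le s$ and the cost of then locating that individual.

**Theorem 3.** *In model (3) with $\alpha>1/2$, for every known $H$ and all $N\ge1$,*
$$
R_N\asymp r_N(S),\qquad R_N^{\rm fix}\ge c\,r_N(S^{\rm fix}).
$$
*The constants depend only on $\alpha$ and $L$.*

**Corollary 2.** *If in addition $H(s)\asymp s^a$ as $s\downarrow0$ for some $a>0$, then*
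$$
R_N\asymp N^{-2\alpha/\{2\alpha+1+2a/(a+2)\}} .
$$
*If also $a\ne2$, then $R_N^{\rm fix}\ge cN^{-2\alpha/\{2\alpha+1+\min(a,2)\}}$, which is larger by a power of $N$.*

For example, if $\sigma^2$ is exponential, each reading has a Laplace error and $R_N\asymp N^{-2\alpha/(2\alpha+2)}$. Independent Laplace errors give the slower rate $N^{-2\alpha/(2\alpha+3)}$.

## 5. Concluding Remarks

Theorem 1 is a variational characterization, and Theorems 2 and 3 evaluate it for two families of mechanisms. The independence of errors in Theorem 2 cannot simply be dropped. If one Laplace error is shared by all readings of an individual, no individual can be located accurately, although $f$ can be estimated consistently.

The mechanism and the smoothness are assumed known throughout. We do not obtain sharp constants or study computation, and we do not claim that the Bernstein likelihood estimator attains these rates.

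## Appendix

Constants $c,C$ may change from line to line. By the Sobolev embedding theorem, $\|u\|_\infty\le c_0\|u\|_\alpha$, and the embedding into $L^2$ is compact. Put
$$
B=1+c_0L,\qquad b=\min\{L,1/(2c_0)\}.
$$

### Proof of Theorem 1

*Upper bound.* Fix a probe, and write $\beta^2$ and $\gamma$ for the two terms in (1). Since $\tau$ is random, we work in phases in order to respect the budget.

In phase $j\ge1$, put $n_j=N2^{-j}/(4BE_0\tau)$. Apply the probe to a Poisson$(n_j)$ number of new individuals and form
$$
\hat f_j=1-E_0Z+n_j^{-1}\sum_iZ_i .
$$
Abort the phase if it would need more than $N2^{-j}$ readings. Output the estimate from the first phase that is not aborted. At most $N$ readings are used in all.

Since $f\le B$, phase $j$ asks for at most $N2^{-j}/4$ readings on average. It is therefore aborted with probability at most $1/4$. If it were always completed, $\hat f_j$ would have squared bias at most $\beta^2$ and variance
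$$
E_f\|Z\|^2/n_j\le4B^22^j\gamma .
$$
The phases are independent, so the risk is at most
$$
\sum_{j\ge1}4^{1-j}(\beta^2+4B^22^j\gamma)\le16B^2(\beta^2+\gamma).
$$

*Lower bound.* Fix a design and an estimator with maximal risk less than $R$. After relabeling and padding, the design takes exactly $N$ readings from individuals $1,\dots,N$. Let $D$ be its full record, including its randomization. We construct a probe whose value in (1) is at most $CR$.

**Step 1: an information bound.** Let $u_1,\dots,u_r$ have integral zero and be orthonormal in the Sobolev space. Let $\omega_k\ge0$ with $\sum\omega_k=1$. Put
$$
\psi_k=b\sqrt{\omega_k}\,u_k,\qquad \Psi\xi=\sum_k\xi_k\psi_k,\qquad f_\xi=1+\Psi\xi,
$$
and write $\psi=(\psi_1,\dots,\psi_r)^T$. For $\xi\in[-1,1]^r$ we have $\|\Psi\xi\|_\alpha\le b$. Hence $f_\xi\in\mathcal F$ and $1/2\le f_\xi\le3/2$. Give the $\xi_k$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

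The likelihood of $D$ relative to the uniform model is $E_0[\prod_{i\le N}f_\xi(X_i)\mid D]$. This is a positive polynomial in $\xi$, and its score is $\sum_i\ell_i$, where
$$
\ell_i=E_\xi[\psi(X_i)/f_\xi(X_i)\mid D].
$$

Given $\xi$ and $D$, the individuals are independent. This follows by induction on the steps of the design. The past determines which reading comes next. That reading is a function of one individual, and conditioning on it preserves independence. Consequently, for $i\ne j$,
$$
E_\xi\,\ell_i\ell_j^T=E_\xi\frac{\psi(X_i)\psi(X_j)^T}{f_\xi(X_i)f_\xi(X_j)}=0 .
$$

Let $E$ include averaging over the prior, and put $M=N^{-1}\sum_iE\,\ell_i\ell_i^T$. Let $\Lambda$ be the sum of the likelihood score and the prior score. Since $E_\xi\ell_i=0$,
$$
E\Lambda\Lambda^T=NM+\pi^2I=:\Gamma^{-1}.
$$
Integration by parts in $\xi_k$ gives $E[(\hat f-f_\xi)\Lambda_k]=\psi_k$. The projection of $\hat f-f_\xi$ onto linear functions of $\Lambda$ is therefore $\Psi\Gamma\Lambda$. Comparing second moments yields the van Trees inequality (Gill and Levit 1995) in the form
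$$
\operatorname{tr}(\Psi\Gamma\Psi^*)\le R. \tag{4}
$$

**Step 2: a probe for this prior.** Given one real individual, draw $\xi$ from the prior and an index $\iota$ uniformly from $\{1,\dots,N\}$. Place the real individual at position $\iota$, simulate the others from $f_\xi$, and run the design. Let $\tau'$ be the number of real readings requested. Define
$$
\tau=\max(\tau',1),\qquad Z=N\Psi\Gamma\ell_\iota .
$$
This is a probe with bounded $\tau$ and $Z$.

When the real individual is uniform, the law of this experiment has density $1/f_\xi(X_\iota)\le2$ relative to a genuine run with the random index $\iota$. In a genuine run $E\tau'=1$. Therefore
$$
E_0\tau\le3,\qquad E_0[\ell_\iota\psi(X)^T]=M,\qquad E_0[\ell_\iota\ell_\iota^T]\preceq2M .
$$
It follows that $A\Psi=N\Psi\Gamma M=\Psi-\pi^2\Psi\Gamma$. By (4),
$$
\begin{aligned}
\sum_k\|A\psi_k-\psi_k\|^2+\frac{E_0\|Z\|^2}{N}
&\le\operatorname{tr}\{\Psi\Gamma(\pi^4I+2NM)\Gamma\Psi^*\}\\
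&\le\pi^2\operatorname{tr}(\Psi\Gamma\Psi^*)\le\pi^2R .
\end{aligned} \tag{5}
$$

**Step 3: one probe for all priors.** Choose $\epsilon>0$ with $(1+\sqrt{10NR})\,\epsilon L\le\sqrt R$. By compactness, the Sobolev functions of integral zero have a nonzero finite-dimensional subspace $W$ on whose orthogonal complement $\|u\|\le\epsilon\|u\|_\alpha$.

Consider all finite random mixtures of the probes in Step 2. For such a probe, let $Q$ be the restriction of $u\mapsto Au-u$ to $W$, equipped with the Sobolev norm, and let $v=E_0\|Z\|^2$. The pairs $(Q,v)$ form a convex set.

Let $\Omega$ range over the compact convex set of positive semidefinite operators on $W$ with trace one. The function
$$
b^2\operatorname{tr}(Q\Omega Q^*)+v/N
$$
is continuous, convex in $(Q,v)$ and affine in $\Omega$. Apply (5) with the eigenvalues $\omega_k$ and eigenvectors $u_k$ of $\Omega$. This shows that the infimum over probes is at most $\pi^2R$ for every $\Omega$. By the minimax theorem (Sion 1958), one probe satisfies
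$$
b^2\|Q\|_{\rm op}^2+v/N\le10R .
$$

Since $\|Au\|\le\sqrt v\,\|u\|$, decomposing $u\in\mathcal B$ along $W$ and its complement gives
$$
\|Au-u\|\le L\|Q\|_{\rm op}+(1+\sqrt v)\epsilon L\le L\|Q\|_{\rm op}+\sqrt R .
$$
The value of this probe in (1) is thus at most $(20L^2/b^2+32)R$. ∎

The probe just constructed is bounded. If the design is fixed, its stopping time is independent of the individual.

### Three lemmas

Let
$$
e_k(x)=e^{2\pi{\rm i}k\cdot x},\qquad w(x)=\prod_{j=1}^d\sin^2(\pi x_j),\qquad \phi_k=w\bar e_k .
$$
Sums over $k$ below run through $\{m+1,\dots,2m\}^d$. For these $k$ we have $\int\phi_k=0$.

Say that a bounded stopping time $\tau\ge1$ and bounded statistics $Z_k$ of the stopped readings *resolve level $m$* if
$$
E_0[Z_k\phi_k(X)]=1\quad\text{for all }k. \tag{6}
$$
Write $V=m^{-d}\sum_kE_0|Z_k|^2$. The Cauchy–Schwarz inequality gives $V\ge1$.

**Lemma 1.** *Let $T$ be positive and nonincreasing. Suppose that for each $m$, every rule resolving level $m$ has $V\,E_0\tau\ge c_1T(1/m)$. Then $R_N\ge c\,r_N(T)$, where $c$ depends only on $c_1,\alpha,d,L$. If the hypothesis is assumed only for $\tau$ independent of the individual, the conclusion holds for $R_N^{\rm fix}$.*

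*Proof.* Take a procedure with maximal risk less than $R$, and the probe constructed from it above. The real and imaginary parts of $\phi_k$ have Sobolev norm at most $Cm^\alpha$. Hence
$$
\|A\phi_k-\phi_k\|\le Cm^\alpha\sqrt R .
$$
Also $\int\phi_ke_k=2^{-d}$. If $R\le cm^{-2\alpha}$ with $c$ small, the numbers $\gamma_k=\int(A\phi_k)e_k$ therefore have modulus at least $2^{-d-1}$.

The statistics $Z_k=\gamma_k^{-1}\int Ze_k$ then satisfy (6). Bessel's inequality gives $V\,E_0\tau\le CNR/m^d$. Thus, for every $m$,
$$
R\ge c\min\{m^{-2\alpha},\ m^dT(1/m)/N\}. \tag{7}
$$
Take the least $m$ for which the first term is at most the second. If $m=1$, then $R\ge c$. Otherwise $r_N(T)\le2(m-1)^{-2\alpha}\le CR$. ∎

**Lemma 2.** *There is $\kappa=\kappa(\alpha,d)\in(0,1)$ with the following property. If a locating rule has $p>0$ and $\nu\{|t|\le\kappa/m\}\ge2/3$, then (2) is well defined, and*
$$
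\sup_{u\in\mathcal B}\|Au-u\|\le Cm^{-\alpha},\qquad E_0\|Z\|^2\le Cm^d/p .
$$

*Proof.* For $q\in\mathcal V_m$ and $m|t|\le1$, with norms taken on $\mathbb R^d$,
$$
\|q(\cdot-t)-q\|^2\le Cm|t|\,\|q\|^2 .
$$
To see this, use equivalence of norms for polynomials on each cube. It bounds the gradient at points that the shift keeps in their cube. It bounds the values at the remaining points, which form a fraction at most $Cm|t|$ of each cube.

Choose $\kappa$ so that $\langle q(\cdot-t),q\rangle\ge\frac34\|q\|^2$ for $|t|\le\kappa/m$. Then
$$
\langle\mathcal Kq,q\rangle\ge\Big(\frac23\cdot\frac34-\frac13\Big)\|q\|^2=\frac16\|q\|^2,
$$
so $\|\mathcal K^{-1}\|_{\rm op}\le6$. Extend $u$ by zero. Since $Au=\mathcal K^{-1}\Pi(\nu*u)$,
$$
Au-u=\mathcal K^{-1}\Pi\{\nu*(u-\Pi u)\}-(u-\Pi u).
$$
The first claim follows from the standard estimate $\|u-\Pi u\|\le Cm^{-\alpha}\|u\|_\alpha$ (Dupont and Scott 1980). The second follows from $\|k_z\|^2\le Cm^d$. ∎

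**Lemma 3.** *Consider independent additive errors with law $G$.*

*(a) From $T_G(h)+1$ readings one can form an estimator whose error has a law free of $\theta$ and is at most $h$ with probability at least $3/4$.*

*(b) For $0<\delta\le h$, from $K\{T_G(h)+1\}$ readings one can form an estimator with*
$$
P(|\hat\theta-\theta|>\delta)\le2d\exp\{-K\delta^2/(15h^2)\}.
$$
*In particular, $T_G(\delta)\le C(h/\delta)^2T_G(h)$.*

*Proof.* (a) Use $Y_0+\hat\theta(Y_1-Y_0,\dots,Y_J-Y_0)$ with $J=T_G(h)$. Given $\varepsilon_0$, its error is that of $\hat\theta$ at the location $-\varepsilon_0$.

(b) Work in one coordinate, with $K$ independent estimates $\theta+\zeta_l$ from (a). Let $\chi$ be truncation to $[-2h,2h]$, and put $\mu(t)=E\chi(\zeta_1-t)$. Then $|\mu(0)|<2h$, and
$$
\mu(\delta)\le\mu(0)-3\delta/4,\qquad \mu(-\delta)\ge\mu(0)+3\delta/4 .
$$
Estimate $\theta$ by the least root $t$ of $K^{-1}\sum_l\chi(\theta+\zeta_l-t)=\mu(0)$. The left side is nonincreasing in $t$. Hoeffding's inequality at $t=\theta\pm\delta$ bounds the failure probability by $2\exp\{-9K\delta^2/(128h^2)\}$. Now sum over the coordinates. ∎

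### Proof of Theorem 2

*Upper bound.* Take $m$ minimizing the expression in $r_N(T_G)$. By Lemma 3,
$$
J:=T_G(\kappa/m)+1\le CT_G(1/m).
$$
If $J>N$ or $r_N(T_G)=1$, the estimator $\hat f=1$ suffices. Otherwise, take $J$ readings on each of $\lfloor N/J\rfloor$ individuals. Lemma 3(a) gives a locating rule with $p=1$. By Lemma 2, the linear estimator of Section 2.2 has risk at most $C(m^{-2\alpha}+m^dJ/N)$.

*Lower bound.* By Lemma 1, it suffices to show that every rule resolving level $m$ satisfies
$$
T_G(1/m)\le C\,V\,E_0\tau. \tag{8}
$$
We use the rule to estimate an arbitrary $\theta\in\mathbb R^d$ from readings $\theta+\varepsilon_j$. Choose $\epsilon\in(0,1/8)$ with $(4\pi^2d^2+1)\epsilon^2\le1/48$, and put $\delta=\epsilon/\sqrt V$.

**Step 1: a rough location.** Since $T_G(s_G)=1$, Lemma 3(b) gives an estimate $\tilde\theta$ from at most $CV$ readings such that
$$
P(|\tilde\theta-\theta|>\delta)\le1/12 .
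$$
Condition on $\tilde\theta$, and suppose that $\Delta=\theta-\tilde\theta$ satisfies $|\Delta|\le\delta$.

**Step 2: simulated individuals.** In one round, draw $U$ uniformly from $\mathcal X$. If $U\notin[\delta,1-\delta]^d$, set all $\zeta_k=0$. Otherwise, add $U-\tilde\theta$ to fresh readings. The results are distributed exactly as readings of an individual at $U+\Delta\in\mathcal X$. Run the given rule on them and put $\zeta_k=Z_k\phi_k(U)$.

A round uses at most $E_0\tau$ readings on average, and $E|\zeta_k|^2\le E_0|Z_k|^2$. Let $z_k(x)=E[Z_k\mid X=x]$ and $w_\delta=w1_{[\delta,1-\delta]^d}$. A change of variables gives
$$
E\zeta_k=e_k(\Delta)\int_{\mathcal X}z_k(x)\,w_\delta(x-\Delta)\,\bar e_k(x)\,dx .
$$
The function $w$ vanishes on the boundary and has partial derivatives bounded by $\pi$. Hence $|w_\delta(x-\Delta)-w(x)|\le2\pi d\delta$ on $\mathcal X$. By (6),
$$
|E\zeta_k-e_k(\Delta)|^2\le4\pi^2d^2\delta^2E_0|Z_k|^2 .
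$$

Let $\hat\zeta_k$ be the average over $K=\lceil V/\epsilon^2\rceil$ independent rounds. Then
$$
E\Big[m^{-d}\sum_k|\hat\zeta_k-e_k(\Delta)|^2\Big]\le4\pi^2d^2\delta^2V+V/K\le1/48 .
$$
With probability at least $11/12$, the quantity in brackets is less than $1/4$.

**Step 3: recovering the location.** Let $\hat\Delta$ minimize $\sum_k|\hat\zeta_k-e_k(t)|^2$ over $|t|\le\delta$, and put $t=\hat\Delta-\Delta$. On the last event, the triangle inequality gives
$$
2-2\operatorname{Re}\Big\{m^{-d}\sum_ke_k(t)\Big\}=m^{-d}\sum_k|e_k(\hat\Delta)-e_k(\Delta)|^2<1 .
$$
We have $|t|\le1/2$. If $|t|\ge1/m$, summing the geometric series in the largest coordinate gives
$$
\Big|m^{-d}\sum_ke_k(t)\Big|\le\frac1{m\sin(\pi|t|)}\le\frac12,
$$
which contradicts the preceding display. Thus $\tilde\theta+\hat\Delta$ is within $1/m$ of $\theta$.

Finally, abort the rounds if they ask for more than $12KE_0\tau$ readings. This has conditional probability at most $1/12$. The estimator uses at most $CVE_0\tau$ readings and fails with probability at most $3/12$. This proves (8). ∎

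### Proof of Corollary 1

Lemma 3(b) with $h=s_G$ gives $T_G(1/m)\le Cm^2$, which proves the first claim.

An estimator accurate to $h$ distinguishes any two locations more than $2h$ apart, with both error probabilities at most $1/4$. Total variation is at most $d_H$, and $d_H^2$ is subadditive over products. Hence $T_G\ge T_G^\circ/4$.

The squared Hellinger distance under a shift $\delta$ is $O(\delta^2)$ for normal and Laplace laws, and $O(|\delta|)$ for uniform laws. In the uniform case the sample minimum gives $T_G(h)=O(1/h)$. Now apply Theorem 2. ∎

### Proof of Proposition 1

Let $g_0$ be the Cauchy density, and let $g$ be proportional to
$$
g_0(x)+\sum_{j\ge1}2^{-j}(1-|x|/h_j)_+ .
$$
Here $h_j=1/m_j$, and the $m_j$ are rapidly increasing fourth powers of integers. The normalizing constant lies in $[1,2]$, and $g$ has the stated shape.

If $|\delta|>2h_j$ and $|x|\le h_j/2$, then $g(x)-g(x-\delta)\ge2^{-j-2}$. Since $g$ is bounded, this gives $T_G^\circ(h_j)\le C4^jm_j$.

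Next, separate the first $j-1$ spikes and $g_0$ from the later spikes. The later spikes sum to at most $2^{1-j}$ and vanish outside $[-h_j,h_j]$. For $|\theta|\le1$ it follows that
$$
\chi^2\{g(\cdot-\theta)\,\|\,g\}\le C_j\theta^2+C4^{-j}h_j,
$$
where $C_j$ depends only on $h_1,\dots,h_{j-1}$.

Choose $h_j$ so small that $9C_jh_j^{3/2}\le4^{-j}h_j$. Fano's inequality for the locations $3lh_j$, $1\le l\le m_j^{1/4}$, gives
$$
T_G(h_j)\ge c\,4^jm_j\log m_j .
$$
Thus $T_G^\circ(h_j)/T_G(h_j)\to0$.

Take $N_j=\lfloor m_j^{2\alpha+1}T_G(h_j)\rfloor$. By (7) and (8), $R_{N_j}\ge cm_j^{-2\alpha}$. For a positive integer $K$, the triangle inequality for $d_H$ gives $T_G^\circ(h/K)\le K^2T_G^\circ(h)$. Using $m=Km_j$ we obtain
$$
r_{N_j}(T_G^\circ)\le m_j^{-2\alpha}\big\{K^{-2\alpha}+2K^3T_G^\circ(h_j)/T_G(h_j)\big\}.
$$
Let $j\to\infty$ and then $K\to\infty$. ∎

### Proof of Theorem 3

Fix $m$ and write $S=S(1/m)$, so that $S\ge1$.

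*Lower bounds.* Take a rule resolving level $m$. Put
$$
z_k(x,\sigma)=E_{x,\sigma}Z_k,\qquad v_k(\sigma)=E_0[|Z_k|^2\mid\sigma],\qquad t(\sigma)=E_0[\tau\mid\sigma].
$$
Since $\tau$ and $Z_k$ are bounded, differentiation and optional stopping give
$$
\partial_xz_k=E_{x,\sigma}\Big[Z_k\sum_{j\le\tau}(Y_j-x)/\sigma^2\Big].
$$
Wald's identity then gives the inequality of Wolfowitz (1947),
$$
|\partial_xz_k|^2\le E_{x,\sigma}|Z_k|^2\cdot E_{x,\sigma}\tau/\sigma^2 .
$$

The primitive $\int_0^x\phi_k$ vanishes at both endpoints and is bounded by $C/m$. Bounding the next integral both directly and by parts,
$$
\Big|\int z_k(x,\sigma)\phi_k(x)\,dx\Big|^2\le Cv_k(\sigma)\min\{1,t(\sigma)/(m\sigma)^2\}.
$$
Now use (6), apply the Cauchy–Schwarz inequality in $\sigma$, and average over $k$. The result is
$$
1\le CV\,E\min\{1,t(\sigma)/(m\sigma)^2\}. \tag{9}
$$

If $\tau$ is independent of the individual, then $t(\sigma)=E_0\tau\ge1$. In that case (9) gives $VE_0\tau\ge cS^{\rm fix}(1/m)$.

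For a general rule, put $s_0=m^{-1}\sqrt{S/2}$. The definition of $S$ implies $H(s)\le2/S$ for all $s<s_0$. Splitting the expectation in (9) at $s_0$ bounds it by
$$
2/S+2E_0\tau/S\le4E_0\tau/S .
$$
Hence $VE_0\tau\ge cS$. Lemma 1 gives both lower bounds.

*Upper bound.* Choose $s$ with $1/H(s)+m^2s^2\le2S$. We screen each individual in stages $l=1,\dots,l_*$, where $C_1S\le2^{l_*}<2C_1S$ and $C_1$ is a large constant.

Stage $l$ computes the sample standard deviation $\hat\sigma_l$ of $n_02^l$ fresh readings. The individual is discarded if
$$
\log(\hat\sigma_l/s)>a_l:=1-2^{-l/4}.
$$
An individual who passes all stages is accepted, and $\hat X$ is the mean of $2^{l_*}$ further readings.

Put $\epsilon_l=2^{-l/4}/20$. The intervals $I_l=[a_l-\epsilon_l,a_l+\epsilon_l]$ are disjoint, increase with $l$, and lie in $(0,1)$. By Chebyshev's inequality, an absolute constant $n_0$ ensures
$$
P\{|\log(\hat\sigma_l/\sigma)|>\epsilon_l\mid\sigma\}\le2^{-l/2}/8 .
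$$

An individual with $\sigma\le s$ is therefore accepted with probability at least $1/2$. Hence
$$
p\ge H(s)/2\ge1/(4S).
$$
An individual with $\sigma>es$ is accepted with probability at most $8^{-l_*}\le1/(C_1S)$. Applying Chebyshev's inequality to the others gives
$$
\nu\{|t|>\kappa/m\}\le\frac4{C_1}+\frac{2e^2}{\kappa^2C_1}\le\frac13
$$
when $C_1$ is large. Thus Lemma 2 applies.

It remains to bound the cost. Fix $\sigma$, let $P_l$ be the probability of passing the first $l$ stages, and put $y_l=2^lP_l$, with $y_0=1$. The ratio $y_l/y_{l-1}$ is at most $1/4$ while $I_l$ lies below $\log(\sigma/s)$. It is at least $7/4$ once $I_l$ lies above that value. At most one stage falls in neither case.

So $y_l$ first decreases geometrically and then increases geometrically, which gives
$$
\sum_{l=0}^{l_*}y_l\le C(1+y_{l_*}).
$$
The conditional expected number of readings is at most a constant times this sum. Averaging over $\sigma$,
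$$
E_0\tau\le C(1+2^{l_*}p),\qquad\text{so}\qquad E_0\tau/p\le CS .
$$
Lemma 2 and Theorem 1 now give $R_N\le C\{m^{-2\alpha}+mS(1/m)/N\}$ for every $m$. The estimator $\hat f=1$ gives $R_N\le C$. ∎

### Proof of Corollary 2

Balancing $s^{-a}$ against $s^2/h^2$ gives $S(h)\asymp h^{-2a/(a+2)}$ as $h\downarrow0$. Also,
$$
E\min(1,h^2/\sigma^2)=2h^2\int_h^\infty s^{-3}H(s)\,ds,
$$
which has order $h^{\min(a,2)}$ when $a\ne2$. Apply Theorem 3, and note that $2a/(a+2)<\min(a,2)$. ∎
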